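\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\tauhat}{\widehat{\tau}}
\newcommand{\tausw}{\widehat{\tau}_{\rm sw}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}

\title{The price of irrelevant covariate shift in conformal prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
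\maketitle

\begin{abstract}
Weighted conformal prediction pays for the whole likelihood ratio, including
factors that have no bearing on the score. We ask what such a factor must cost
when one does not know which factor it is. Let the log ratio be the sum of a
light-tailed part and a nuisance, of standard deviation $r$, that is
independent of that part and of the score. For a Gaussian nuisance, the
training-conditional coverage of the weighted quantile has three phases. Below
$e^{r^2/2}$ calibration points it follows an explicit Lamperti law for a
tempered shift, and no clipping, inflation or rejection sampling restores
accuracy. This exponential cost is not intrinsic. We give a deterministic rule
that sees only the weights and the scores, is PAC for every law of the
nuisance, and reaches any fixed accuracy with a number of points polynomial in
$r$. For a Gaussian mean shift this is polylogarithmic in the chi-squared
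divergence. The minimax over-coverage is asymptotically a staircase with steps
at the sizes $r^2,r^4,r^6,\dots$, and the rule attains every level of it
exactly. The minimax calibration size for over-coverage $\gamma$ is
$\gamma^{-2}r^{(4+o(1))\log(1/\gamma)/\log\log(1/\gamma)}$.
\end{abstract}

\section{Introduction}

When a predictor is moved to a new population, many covariates change, and
often little of that change affects its errors. Weighted split conformal
prediction \cite{tibshirani} makes no such distinction. It multiplies each of
the $m$ calibration points by the full likelihood ratio $v=dQ_X/dP_X$ and
takes a weighted quantile $\tauhat$ of their scores $S_i=s(X_i,Y_i)$. The
quality of the resulting set is measured by its \emph{training-conditional}
miscoverage $P_e(\tauhat)$, the probability under the test law $Q$ that a
score exceeds the realized threshold. A rule is $(\alpha,\delta)$-PAC if
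$P_e\le\alpha$ with probability at least $1-\delta$ over the calibration
sample \cite{vovk,park}. It is efficient if the over-coverage $\alpha-P_e$ is
small as well.

Pournaderi \cite{sharp} showed that, for a fixed bounded shift and continuous
scores,
\begin{equation}\label{eq:clt}
\frac{\sqrt m}{\varsigma}\big(P_e(\tauhat)-\alpha\big)\Rightarrow N(0,1),
\qquad
\varsigma^2:=\alpha^2K^2+(1-2\alpha)\,\EE_Q[v\ind{S>q}],
\end{equation}
where $K^2=1+\chi^2(Q\|P)$ and $q$ is the target quantile. He also gave PAC
certificates at this scale, and proved that every threshold rule errs by order
$K/\sqrt m$ for some score law. That score law is built from $v$ itself. Yet
the weighted quantile has $\varsigma^2=\alpha(1-\alpha)K^2$ even when the
score is independent of $v$. The same tension appears in
\cite[Sec.~6.2]{sharp}, where the errors of an estimated ratio lie mostly in
directions that do not affect the score. They cause almost no bias, and they
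still make the certificate infeasible. This suggests the question studied here.
\begin{quote}
\emph{If most of the likelihood ratio is irrelevant to the score, but we do not
know which part, how much of it has to be paid for?}
\end{quote}

\paragraph{A running example.} Let $P_X=N(0,I_d)$ and $Q_X=N(\mu,I_d)$.
Suppose that the conditional law of the score depends on $X$ only through its
projection on an unknown subspace, of any dimension and in any way. Let $b$ and
$r$ be the lengths of the components of $\mu$ inside and orthogonal to that
subspace, so that $K^2=e^{b^2+r^2}$. If $400$ covariates each move by $0.4$
standard deviations and $b=0.4$, then $K^2=e^{64}$. An analyst who knew the
subspace would face $e^{b^2}\approx1.17$. Ignoring the shift is not valid
either, since it can move the score by $b$ standard deviations.

\paragraph{Existing PAC constructions.} The available certificates inflate the
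level of the weighted quantile \cite{sharp}, clip the weights
\cite{sharp,wang}, or subsample by rejection \cite{park}. We show that in the
running example each of them needs about $e^{r^2/2}$ points to be accurate,
whereas a power of $r$ is enough for a different rule.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item \textbf{Phases of the weighted quantile (Section~\ref{sec:phases}).}
Under a growing Gaussian nuisance, the limit \eqref{eq:clt} sets in at
$m\approx K^4$. Between $K$ and $K^4$ the limit is stable. Below $K$ the
coverage stays random, and both the shift and the nominal odds
$\alpha/(1-\alpha)$ are in effect raised to a power $a<1$
(Theorem~\ref{thm:phases}). The barrier at $m\approx K$ holds for every
monotone rule (Proposition~\ref{prop:monotone}).
\item \textbf{A PAC rule at polynomial cost (Section~\ref{sec:upper}).}
A swap identity removes the nuisance without estimating its law. Testing the
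identity on $k$ imaginary powers of the weights gives a finite-sample
certificate. Its over-coverage is of order
$(4b)^k/\sqrt{k!}+(8r)^{k-1}\sqrt{\log(ek/\delta)/m}$
(Theorem~\ref{thm:upper}). Neither $K^2$ nor $\sup v$ enters, and both may be
infinite.
\item \textbf{The exact price (Section~\ref{sec:lower}).}
For $r^{2k-2}\ll m\ll r^{2k}$ the minimax over-coverage converges to the value
$\omega_k$ of a moment problem, and the rule attains it
(Theorem~\ref{thm:stair}). A finite-sample lower bound then determines the
exponent of the optimal calibration size (Corollary~\ref{cor:size}). The
competing rules may use the covariates and know both covariate distributions.
\end{itemize}

\paragraph{Related work.}
Isaev et al.\ \cite{isaev} prove that the rate $K/\sqrt m$ is minimax on a
constructed shift. The least favourable score laws there and in \cite{sharp}
are tied to the whole ratio, so there is no conflict with our upper bound.
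Pournaderi \cite{process} extends \eqref{eq:clt} to every fixed shift with
$K<\infty$. For a fixed ratio with tail index $p\in(1,2)$, and scores that
decouple from its far tail, he obtains stable limits at the rate
$m^{-(1-1/p)}$ up to a slowly varying factor. A fixed shift cannot show the
phase $m\ll K$. The closest work in aim is \cite{sketch}, which calibrates
through a sketch of the covariates and analyses a Gaussian single-index model.
Our rule does not choose or learn a sketch.

That importance sampling needs about $e^{\mathrm{KL}(Q\|P)}$ points is due to
Chatterjee and Diaconis \cite{chatterjee}. Sums of log-normal weights are
partition functions of Derrida's random energy model \cite{derrida}, whose
fluctuation regimes were found in \cite{bkl,bbm}. The tilting of independent
marks by a power of their weight is a known property of the limiting point
process \cite{bs}. Theorem~\ref{thm:phases} carries these facts over to coverage
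by the quantile-crossing argument of \cite{sharp}. The main new results are
those of Sections~\ref{sec:upper} and~\ref{sec:lower}.

The method of Section~\ref{sec:upper} is closest to deconvolution with little
knowledge of the noise. Meister \cite{meister} extrapolates a characteristic
function from a neighbourhood of the origin. Gassiat, Le Corff and Leh\'ericy
\cite{gassiat} remove an unknown noise law by cross-multiplying characteristic
functions and using analyticity. We use both ideas. Those papers recover a
density under a fixed noise law, while we certify one tilted probability and
track the dependence on a growing noise scale. Stable extrapolation is studied
in \cite{demanet}, and continuation from an imaginary tilt is a familiar device
in lattice field theory \cite{forcrand}. The lower bounds use moment matching
as in \cite{lns,cailow}, and $\omega_k$ is a modulus in the spirit of
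\cite{donoho}.

\section{Setting}\label{sec:setting}

The score function is fixed. The calibration pairs $(X_i,S_i)$, $i\le m$, are
i.i.d.\ from $P=P_X\times P_{S|X}$, and the test law is $Q=Q_X\times P_{S|X}$.
The ratio $v=dQ_X/dP_X$ is positive and known. We write $v_i=v(X_i)$,
$L=\log v(X)$ and $L_i=\log v_i$; unmarked expectations are under $P$. The
distribution function $F_Q$ of the score under $Q$ is assumed continuous, and
$P_e(\tau):=1-F_Q(\tau)$ for $\tau\in[-\infty,\infty]$. Fix $\alpha\in(0,1/2]$,
put $\beta:=1-\alpha$, and let $q$ satisfy $F_Q(q)=\beta$. The weighted quantile
is
\begin{equation}\label{eq:wq}
\tauhat:=\inf\Big\{t:\ \sum_{i=1}^mv_i\big(\ind{S_i\le t}-\beta\big)\ge0\Big\}.
\end{equation}

For $b>0$ and $r\in[1,\infty]$, the triple $(P_X,Q_X,P_{S|X})$ belongs to
$\cM(b,r)$ if there are functions $A$ and $W$ of $X$ such that, under $P$,
\begin{gather}
L=A+W,\qquad W\text{ is independent of }(A,S),\qquad \Var W\le r^2,
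\label{eq:model}\\
\EE A=0,\qquad \EE\exp\big(A^2/(4b^2)\big)\le2.\label{eq:light}
\end{gather}
The variance condition is dropped when $r=\infty$. We call $A$ the relevant
part and $W$ the nuisance. The two functions and their laws are unknown, and
the dependence between $A$ and $S$ is arbitrary.

Condition \eqref{eq:light} holds whenever $\EE e^{\lambda A}\le
e^{\lambda^2b^2/2}$ for all $\lambda$, as one sees by averaging over
$\lambda\sim N(0,1/(2b^2))$. So the running example lies in $\cM(b,r)$. The
model also covers any shift between product measures in which the score law
depends on an unknown set of coordinates whose joint ratio varies by a factor of
at most $e^{2b}$. Since $\Var W\le\Var L$, an admissible $r$ can be found without
labels.

Define the tempered score distributions
\begin{equation}\label{eq:tempered}
F_\lambda(t):=\frac{\EE[e^{\lambda A}\ind{S\le t}]}{M(\lambda)},\qquad
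M(\lambda):=\EE e^{\lambda A}.
\end{equation}
For $\lambda\in[0,1]$ the factor $\EE e^{\lambda W}$ cancels, so $F_\lambda$ is
the distribution function of the score under the law proportional to
$v^\lambda P$. In particular $F_0$ belongs to the source and $F_1=F_Q$.

\section{Three phases of the weighted quantile}\label{sec:phases}

\paragraph{Why an independent factor causes bias.} Let $W$ be Gaussian with
variance $r^2$. Passing from $P$ to $Q$ moves its mean by $r^2$, while the
largest of $m$ calibration values exceeds the mean by only about
$r\sqrt{2\log m}$. The sample thus reaches a fraction $a=\sqrt{2\log m}/r$ of
the way to the test population. When $a<1$, the few points that carry the weight
look like draws from $v^aP$, in their relevant part as well.

For $a\in(0,1)\cup(1,2)$, let $\Sigma_1,\Sigma_2$ be independent stable
variables with $\log\EE e^{\ii s\Sigma_j}=\Gamma(-a)(-\ii s)^a$. They are
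positive when $a<1$. Put
\[
\Xi_t:=M(a)^{1/a}\Big[\alpha\,F_a(t)^{1/a}\,\Sigma_1
-\beta\,\big(1-F_a(t)\big)^{1/a}\,\Sigma_2\Big].
\]

\begin{theorem}\label{thm:phases}
Assume \eqref{eq:model} and \eqref{eq:light}, with the law of $(A,S)$ fixed and
$W$ Gaussian of variance $r^2$. Let $m,r\to\infty$ with
$\sqrt{2\log m}/r\to a\in(0,\infty)$, that is, $m=K^{a^2+o(1)}$.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=2pt]
\item If $a<1$, then with $V$ uniform on $(0,1)$,
\begin{equation}\label{eq:lamperti}
\frac{1-F_a(\tauhat)}{F_a(\tauhat)}\ \Rightarrow\
\Big(\frac{\alpha}{1-\alpha}\Big)^{a}\,\frac{\sin(\pi aV)}{\sin(\pi a(1-V))}.
\end{equation}
\item If $1<a<2$, define $a_m>0$ by $m=\sqrt{2\pi}\,re^{a_m^2r^2/2}$. Then
\[
\sqrt{2\pi}\,r\,e^{(a_m-1)^2r^2/2}\big(P_e(\tauhat)-\alpha\big)
\Rightarrow\Xi_q/M(1).
\]
\item If $a>2$, then \eqref{eq:clt} holds.
\end{enumerate}
\end{theorem}

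The proof is in Appendix~\ref{app:phases}. The limit \eqref{eq:lamperti} is
distribution-free, as the Beta law is under exchangeability, but it describes the
coverage under $F_a$ rather than under $F_Q$.

\begin{remark}[A shift with no effect on the score]
If $A=0$, then $F_a=F_Q$ and unweighted calibration would be correct. For
$\alpha=0.05$ and $a=1/2$, the limiting median miscoverage of the weighted
quantile is nevertheless $1/(1+\sqrt{19})\approx0.19$. Its limiting probability
of under-covering is $1-\frac2\pi\arctan(19^{-1/2})\approx0.86$.
\end{remark}

One might hope to repair phase (i) by stabilizing the weights. Call a rule
\emph{monotone} if it is a function of the pairs $(v_i,S_i)$ and of an
independent seed with the following property: when the weights and the seed are
held fixed and no score increases by more than $c\ge0$, the threshold does not
increase by more than $c$. Every quantile of the scores is monotone if its
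nonnegative weights and its level are computed from $v_1,\dots,v_m$ and the seed.
This includes the inflated, clipped and tempered weighted quantiles, and
rejection sampling with a Clopper--Pearson bound.

\begin{proposition}[Monotone rules]\label{prop:monotone}
In the running example there are two score laws with the following property.
Let $a:=\sqrt{2\log(m/\delta)}/r$. If a monotone rule is $(\alpha,\delta)$-PAC
for the first law, then under the second
\[
\PP\Big(P_e\le1-\Phi\big(\Phi^{-1}(1-\alpha)+2b(1-a)\big)\Big)\ge1-2\delta .
\]
\end{proposition}

Let $\delta\le1/4$. It follows that a monotone rule with
$\PP(\alpha-\gamma\le P_e\le\alpha)\ge1-\delta$ throughout $\cM(b,r)$ needs
\begin{equation}\label{eq:barrier}
m\ \ge\ \delta\exp\big\{(1-O(\gamma))\,r^2/2\big\},
\end{equation}
where the implied constant, for $\gamma\le\alpha/2$, depends only on $\alpha$
and $b$.

\section{Training-conditional bounds at polynomial cost}\label{sec:upper}

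\paragraph{The swap identity.} Fix a threshold $t$, put $I:=\ind{S>t}$, and let
$\pi_t$ be the law of $(A,I)$. It lies in the class $\cC_b$ of laws on
$\R\times\{0,1\}$ whose first marginal satisfies \eqref{eq:light}. By
\eqref{eq:tempered} it determines the miscoverage:
\[
P_e(t)=\err(\pi_t),\qquad \err(\pi):=\frac{\EE_\pi[e^{A}I]}{\EE_\pi e^{A}}.
\]
Although $A$ is never observed, a candidate $\pi'$ for $\pi_t$ can be tested.
Draw $(A',I')\sim\pi'$ independently of the data. If $\pi'=\pi_t$, swapping
$(A,I)$ with $(A',I')$ preserves the joint law and leaves $L+A'=W+A+A'$
unchanged. Hence, whatever the law of $W$,
\begin{equation}\label{eq:swap}
\EE\big[g(L+A')\,(I-I')\big]=0\qquad\text{for every bounded }g .
\end{equation}
For a general candidate and $g(x)=e^{\ii\xi x}$, the left side equals
$\EE[e^{\ii\xi W}]\,H(\ii\xi)$, where
\begin{equation}\label{eq:H}
H(\lambda):=\EE\big[e^{\lambda(A+A')}(I-I')\big],\qquad
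H(1)=\EE e^{A}\,\EE e^{A'}\,\big(\err(\pi_t)-\err(\pi')\big).
\end{equation}
For $|\xi|\le1/r$ the factor $\EE e^{\ii\xi W}$ has modulus at least $1/2$. A
candidate that passes the test at these frequencies therefore makes $H$ small on
a short imaginary segment. Since $H$ is entire, with growth controlled by $b$
alone, $H(1)$ is small too. The test involves the weights only through
$v_i^{\ii\xi}=e^{\ii\xi L_i}$, which have modulus one.

\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}\small
\textbf{Procedure 1 (swap calibration).}
\emph{Inputs:} the pairs $(v_i,S_i)$; $\alpha$ and $\delta\in(0,1)$; the bound
$b$; a scale $r\in[1,\infty)$ and an order $k\ge1$.
\begin{enumerate}[leftmargin=1.6em,itemsep=1pt,topsep=2pt]
\item Put $\xi_j:=j/(kr)$ for $j=0,\dots,k-1$, and
$\eta:=\big(4+\sqrt{2\log(k/\delta)}\big)/\sqrt m$.
\item Accept a candidate $\pi'\in\cC_b$ at the threshold $t$ if
$|D_j(t,\pi')|\le\eta$ for all $j$, where
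\[
D_j(t,\pi'):=\frac1m\sum_{i=1}^m e^{\ii\xi_jL_i}\,
\EE_{\pi'}\big[e^{\ii\xi_jA'}\big(\ind{S_i>t}-I'\big)\big].
\]
\item Let $U(t)$ be the supremum of $\err(\pi')$ over the accepted candidates,
and $U(t):=1$ if there is none. Return $\{y:s(x,y)\le\tausw\}$ with
$\tausw:=\inf\{t:U(t)\le\alpha\}$ and $\inf\emptyset:=+\infty$.
\end{enumerate}
\end{minipage}}
\end{center}

The function $U$ is a right-continuous step function that changes only at the
calibration scores. Deciding whether $U(t)\le\alpha$ is a convex moment problem
in one real variable. One maximizes the linear functional
$\EE_{\pi'}[e^{A'}(I'-\alpha)]$ subject to \eqref{eq:light} and $k$ disc
constraints, and compares the result with zero.

\begin{theorem}\label{thm:upper}
Procedure~1 has the following guarantees for every $m\ge1$ and $k\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=2pt]
\item On $\cM(b,\infty)$, and for any choice of the input $r$,
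$\PP(P_e(\tausw)\le\alpha)\ge1-\delta$.
\item On $\cM(b,r)$,
$\PP(\alpha-\gamma_{m,k}\le P_e(\tausw)\le\alpha)\ge1-\delta$, where
\begin{equation}\label{eq:gamma}
\gamma_{m,k}:=4e^{4b^2}\frac{(4b)^k}{\sqrt{k!}}
+4\,(8r)^{k-1}\,\frac{4+\sqrt{2\log(k/\delta)}}{\sqrt m}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof (Appendix~\ref{app:upper}) interpolates $H$ at the $k$ test
frequencies. The first term of \eqref{eq:gamma} is the interpolation error, which
does not depend on $r$. The second is the sampling error, magnified by the
extrapolation to $\lambda=1$.

\begin{remark}[Comparison with \eqref{eq:barrier}]
Given $\gamma$, choose $k=k(b,\gamma)$ so that the first term of \eqref{eq:gamma}
is at most $\gamma/2$. Then $m=O(r^{2k-2})$ points suffice, which in the running
example is $O((\log K^2)^{k-1})$. The rule commutes with translations of the
scores. So by Proposition~\ref{prop:monotone}, for small $\gamma$ and large $r$,
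raising a calibration score must sometimes lower its threshold.
\end{remark}

\begin{remark}[Noisy weights]
The proof uses only the joint law of $(A,W,S)$ and the identity $F_Q=F_1$. It
therefore applies to weights $\widehat v=ve^W$ whose log error $W$ is independent
of $(v,S)$. Here $L=\log\widehat v$, and $A=\log v-\EE\log v$ must satisfy
\eqref{eq:light}. The weights need not be bounded, normalized or even integrable.
\end{remark}

\section{Lower bounds and sharpness}\label{sec:lower}

Fix $\alpha$, $b$ and $\delta\le1/4$. A threshold rule is a measurable function
of $(X_i,S_i)_{i\le m}$ and an independent seed, with values in
$[-\infty,\infty]$. It may depend on $P_X$ and $Q_X$ in any way. The
\emph{minimax over-coverage} $\gamma^\star(m,r)$ is the infimum of the
$\gamma\ge0$ for which some threshold rule satisfies
\[
\PP(\alpha-\gamma\le P_e\le\alpha)\ge1-\delta\qquad\text{throughout }\cM(b,r).
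\]
For $\pi,\pi'\in\cC_b$, take independent pairs $(A,I)\sim\pi$ and
$(A',I')\sim\pi'$. Write $\pi\sim_k\pi'$ if
\[
\EE\big[(A+A')^j(I-I')\big]=0\qquad\text{for }j=0,\dots,k-1,
\]
and define
\[
\omega_k:=\sup\big\{\alpha-\err(\pi):\ \pi,\pi'\in\cC_b,\ \pi\sim_k\pi',\
\err(\pi')\ge\alpha\big\}.
\]
This number depends only on $k$, $\alpha$ and $b$.

\begin{theorem}\label{thm:stair}
Fix $k\ge1$, and let $r\to\infty$ with $m/r^{2k-2}\to\infty$ and $m/r^{2k}\to0$.
Then $\gamma^\star(m,r)\to\omega_k$, and Procedure~1 of order $k$ attains this
limit. Moreover,
\begin{equation}\label{eq:omega}
\frac{\alpha e^{-b^2/4}}{4\sqrt2}\,\frac{(b/\sqrt2)^k}{\sqrt{k!}}
\ \le\ \omega_k\ \le\ 4e^{4b^2}\,\frac{(\sqrt8\,b)^k}{\sqrt{k!}} .
\end{equation}
\end{theorem}

Thus more calibration data bring no improvement in the limit until $m$ passes the
next even power of $r$. Since $0<\omega_k\to0$, infinitely many of the steps are
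strict. For a small relevant shift $\omega_k$ is of order $b^k$, so each factor
$r^2$ in the calibration size removes one more order of $b$. Monotone rules stay
at order $b$ or above for all polynomial sizes. The next bound holds for all $k$
and $m$ at once.

\begin{theorem}\label{thm:lower}
There are a universal constant $c_0>0$ and a constant $c=c(\alpha,b)>0$ such that,
for all $m\ge1$ and $r\ge2\max(1,b)$,
\[
\gamma^\star(m,r)\ \ge\ c\,\sup_{k\ge1}\,
\min\Big\{\frac{(b/\sqrt2)^k}{\sqrt{k!}},\ \frac{(c_0r)^k}{\sqrt m}\Big\}.
\]
\end{theorem}

Both lower bounds (Appendix~\ref{app:lower}) use the swap of
Section~\ref{sec:upper} in reverse. Given $\pi\sim_k\pi'$, let the log ratio be
$A+A'+W_0$ for a smooth noise $W_0$. In one model $A$ is relevant and $A'$ is
part of the nuisance; in the other the roles are exchanged. The two models have
the same shift, and their $\chi^2$-distance is of order $r^{-2k}$.

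\begin{corollary}[Optimal calibration size]\label{cor:size}
Let $m^\star(\gamma,r)$ be the smallest $m$ with $\gamma^\star(m,r)\le\gamma$.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=2pt]
\item As $\gamma\to0$ and $r\to\infty$, at any relative speed,
\[
m^\star(\gamma,r)=\gamma^{-2}\,r^{(4+o(1))\log(1/\gamma)/\log\log(1/\gamma)} .
\]
\item For fixed $r$ and $m\to\infty$,
$\gamma^\star(m,r)\le m^{-1/2+O(1/\log\log m)}$. If $r$ is large enough, then
$\gamma^\star(m,r)=m^{-1/2+\Theta(1/\log\log m)}$.
\end{enumerate}
\end{corollary}

\begin{remark}[Heavy tails]
Suppose that $e^W$ is Pareto with index $p\in(1,2)$. Then $K^2=\infty$, the
regime in which \cite{process} finds the rate $m^{-(1-1/p)}$ for the weighted
quantile. But $\Var W=p^{-2}\le1$, so Procedure~1 with $r=1$ and a suitable order
attains $m^{-1/2+o(1)}$ without knowing $p$.
\end{remark}

\section{Discussion}

\paragraph{What the results show.} The $\chi^2$-divergence is the price of a shift
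when the score may depend on all of it \cite{sharp}. For a factor of the ratio
that is independent of the score and of the remaining factor, the price is
governed by the variance of its logarithm. This holds even though the factor is
never identified. The exponential cost of the usual procedures comes from their
monotonicity.

\paragraph{What the procedure needs.} Validity rests on the independence in
\eqref{eq:model} and on the bound $b$. These are assumptions about the score that
the certificates of \cite{sharp,park} do not make. The inputs $r$ and $k$ affect
only efficiency. The constants in \eqref{eq:gamma} are not optimized, and the
power of $r$ is large unless $b$ is small. We have run no experiments and claim
no advantage at moderate sample sizes.

\paragraph{Open questions.} The lower bounds are worst-case over nuisance laws and
covariate spaces. A rule designed for Gaussian covariates in a given dimension may
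do better, for instance by learning the relevant subspace. We have not determined
the limits at the boundaries $a\in\{1,2\}$ and $m\asymp r^{2k}$. It would also be
useful to know how much dependence between the nuisance and the score is
compatible with a polynomial cost.

\appendix

\section{Proofs for Section~\ref{sec:phases}}\label{app:phases}

\begin{proof}[Proof of Theorem~\ref{thm:phases}]
Multiplying all weights by a constant does not change \eqref{eq:wq}. We therefore
centre the nuisance, so that $W\sim N(0,r^2)$ and $v=e^{A+W}/(M(1)e^{r^2/2})$.

\emph{Step 1 (a stable limit).} Let $a\in(0,1)\cup(1,2)$, and define $a_m$ as in
(ii). This is possible for large $m$, and $a_m\to a$. The density of $W-a_mr^2$
is $m^{-1}e^{-a_mx-x^2/(2r^2)}$. Let $Y_m$ be real functions of $(A,S)$ with
$|Y_m|\le e^A$ and $Y_m\to Y$ a.s., and with $\EE Y_m=0$ if $a>1$. By
independence,
\[
m\,\EE\big[\exp(\ii sY_me^{W-a_mr^2})-1\big]
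=\int_\R\EE\big[\exp(\ii sY_me^x)-1\big]\,e^{-a_mx-x^2/(2r^2)}\,dx .
\]
The inner expectation is $O(\min(1,e^x))$ uniformly in $m$, and it is
$O(\min(1,e^{2x}))$ when $\EE Y_m=0$. Dominated convergence therefore applies in
both cases. For real $y$,
\[
\int_0^\infty\big(e^{\ii yu}-1-\ii yu\ind{a>1}\big)u^{-a-1}\,du
=\Gamma(-a)(-\ii y)^a ,
\]
and the integral of the modulus is a constant times $|y|^a$. By Fubini's theorem,
and since $\EE Y=0$ when $a>1$, the limit is $\Gamma(-a)\EE(-\ii sY)^a$. For
$Y=e^A(\ind{S\le t}-\beta)$ this equals
\[
\Gamma(-a)M(a)\big[F_a(t)(-\ii s\alpha)^a+(1-F_a(t))(\ii s\beta)^a\big]
=\log\EE e^{\ii s\Xi_t}.
\]
So for this $Y$, with $Y_{m,i}$ the value of $Y_m$ at the $i$th calibration point,
\begin{equation}\label{eq:stable}
e^{-a_mr^2}\sum_{i=1}^me^{W_i}Y_{m,i}\ \Rightarrow\ \Xi_t .
\end{equation}

\emph{Step 2 (the case $a<1$).} The score laws $F_a$ and $F_Q$ are equivalent, so
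$F_a$ is continuous. Fix $x\in(0,1)$, and let $t$ be the largest point with
$F_a(t)=x$. Then
\[
\{F_a(\tauhat)\le x\}=\{\tauhat\le t\}
=\Big\{\sum_ie^{W_i+A_i}\big(\ind{S_i\le t}-\beta\big)\ge0\Big\}.
\]
Apply \eqref{eq:stable} with $Y_m=Y$. Since $\Xi_t$ has a continuous law, the
probability of this event tends to
\[
\PP(\Xi_t\ge0)=\PP\Big(\big(\alpha/\beta\big)^a\big(\Sigma_1/\Sigma_2\big)^a
\ge\frac{1-x}{x}\Big).
\]
By Lamperti's formula \cite{lamperti,james}, $(\Sigma_1/\Sigma_2)^a$ has density
$\sin(\pi a)/\{\pi a(y^2+2y\cos\pi a+1)\}$ on $(0,\infty)$. The substitution
$y=\sin(\pi au)/\sin(\pi a(1-u))$ turns it into the uniform density of
$u\in(0,1)$. This proves (i).

\emph{Step 3 (a moving quantile).} Let $a>1$ and $1<p<\min(2,a^2)$. The von
Bahr--Esseen inequality bounds the $p$th absolute moment of a sum of independent
centred variables by twice the sum of their $p$th absolute moments. Since
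$\EE v^p=O(e^{p(p-1)r^2/2})$, the mean $\bar v$ of the $v_i$ satisfies
\[
\EE|\bar v-1|^p\le\exp\big\{(p-1)(p-a^2+o(1))r^2/2\big\}\to0 .
\]
Fix $x\in\R$ and a positive sequence $\varepsilon_m\to0$. Let $t_m$ be the largest
point with $F_Q(t_m)=\beta-x\varepsilon_m$, and put
$Y_m:=e^A(\ind{S\le t_m}-F_Q(t_m))$. Then $\EE Y_m=0$. As $F_Q(S)$ has no atom,
$Y_m\to Y:=e^A(\ind{S\le q}-\beta)$ a.s. Moreover,
\begin{equation}\label{eq:crossing}
\{P_e(\tauhat)-\alpha\ge x\varepsilon_m\}=\{\tauhat\le t_m\}
=\Big\{\sum_ie^{W_i}Y_{m,i}\ge x\,\varepsilon_m\,me^{r^2/2}M(1)\,\bar v\Big\}.
\end{equation}
For $a<2$ take
\[
\varepsilon_m=\frac{e^{a_mr^2}}{me^{r^2/2}}
=\frac{e^{-(a_m-1)^2r^2/2}}{\sqrt{2\pi}\,r}.
\]
Then \eqref{eq:stable}, \eqref{eq:crossing} and Slutsky's lemma give (ii).

\emph{Step 4 (the case $a>2$).} Choose $2<p<a^2/2$. The Lyapunov ratio of order
$p$ for the sum in \eqref{eq:crossing} is at most a constant times
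\[
m^{1-p/2}e^{p^2r^2/2-pr^2}=\exp\big\{(p-2)(p/2-a^2/4+o(1))r^2\big\}\to0 .
\]
So this sum, divided by $\sqrt m\,e^{r^2}$, converges in law to $N(0,\EE Y^2)$.
Take $\varepsilon_m=e^{r^2/2}/\sqrt m$ in \eqref{eq:crossing}. Statement (iii)
follows because
$e^{r^2}\EE Y^2/M(1)^2=\EE[v^2(\ind{S\le q}-\beta)^2]=\varsigma^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:monotone}]
Let $u$ be the unit vector along the relevant component of $\mu$, so that
$u^\top\mu=b$. The two scores are $S^\pm=\pm u^\top X$, and under $Q$ they have
the laws $N(\pm b,1)$. Put $\lambda_i:=\mu^\top X_i/\|\mu\|^2$, a one-to-one
function of $v_i$. Under $P$ we have $u^\top X_i=b\lambda_i+N_i$, where $N_i$ is
centred Gaussian and independent of $\lambda_i$. By the symmetry of $N_i$, the two
samples of weights and scores can be realized together as
$(v_i,\pm b\lambda_i+N_i)_{i\le m}$, with a common seed. Let $\tau^\pm$ be the two
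thresholds.

The $\lambda_i$ are centred Gaussian with variance at most $r^{-2}$, so
$\PP(\max_i\lambda_i>a)\le me^{-a^2r^2/2}=\delta$. Outside this event
$S_i^+\le S_i^-+2ab$ for all $i$, and monotonicity gives $\tau^+\le\tau^-+2ab$.
The PAC property for $S^+$ gives $\tau^+\ge b+\Phi^{-1}(1-\alpha)$ with
probability at least $1-\delta$. When both hold,
$\tau^-+b\ge\Phi^{-1}(1-\alpha)+2b(1-a)$. The miscoverage for $S^-$ is
$1-\Phi(\tau^-+b)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The class $\cC_b$ is weakly compact, and $\err$ and all moments are continuous on
it. Indeed, \eqref{eq:light} gives tightness and uniform integrability, and it
passes to limits by Fatou's lemma. In particular $U(t)$ is measurable.

For $\pi,\pi'\in\cC_b$ put $T:=A+A'$, and define $H$ as in \eqref{eq:H} with $\pi$
in place of $\pi_t$. By Jensen's inequality $\EE e^A\ge1$ and $\EE e^{A'}\ge1$, so
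\begin{equation}\label{eq:errH}
|\err(\pi)-\err(\pi')|\le|H(1)| .
\end{equation}
Independence and $T^2\le2A^2+2A'^2$ give $\EE e^{T^2/(8b^2)}\le4$. Also
$|T|\le T^2/(16b^2)+4b^2$ and $|T|^k\le(8b^2k/e)^{k/2}e^{T^2/(16b^2)}$. As
$(k/e)^k\le k!$, we obtain
\begin{equation}\label{eq:moment}
\sup_{0\le\mathrm{Re}\,\lambda\le1}\frac{|H^{(k)}(\lambda)|}{k!}
\le\frac{\EE[|T|^ke^{|T|}]}{k!}\le4e^{4b^2}\frac{(\sqrt8\,b)^k}{\sqrt{k!}} .
\end{equation}
We also use the Hermite--Genocchi formula: $j!$ times the divided difference
$H[z_0,\dots,z_j]$ is an average of $H^{(j)}$ over the convex hull of
$z_0,\dots,z_j$.

\emph{Step 1 (concentration).} With $J$ ranging over all half-lines, let
\[
\Delta_j:=\sup_J\Big|\frac1m\sum_ie^{\ii\xi_jL_i}\ind{S_i\in J}
-\EE\big[e^{\ii\xi_jL}\ind{S\in J}\big]\Big| .
\]
By symmetrization,
$\EE\Delta_j\le\frac2m\EE\sup_J|\sum_i\epsilon_ie^{\ii\xi_jL_i}\ind{S_i\in J}|$
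for independent signs $\epsilon_i$. Condition on the data and sort them by score.
The sums are then the initial and final partial sums of $m$ independent symmetric
terms of modulus one. By L\'evy's inequality, the maximum over each of the two
families has second moment at most $2m$. Hence $\EE\Delta_j\le4/\sqrt m$.
Changing one observation changes $\Delta_j$ by at most $2/m$, so McDiarmid's
inequality gives $\PP(\Delta_j>4/\sqrt m+u)\le e^{-mu^2/2}$. The event
$\Omega:=\{\max_{j<k}\Delta_j\le\eta\}$ therefore has probability at least
$1-\delta$.

The inner expectation in $D_j(t,\pi')$ equals
\[
\ind{S_i>t}\,\EE_{\pi'}\big[e^{\ii\xi_jA'}(1-I')\big]
-\ind{S_i\le t}\,\EE_{\pi'}\big[e^{\ii\xi_jA'}I'\big],
\]
and the moduli of the two coefficients sum to at most one. So on $\Omega$,
simultaneously for all $t$, $\pi'$ and $j$,
\begin{equation}\label{eq:D}
\big|D_j(t,\pi')-\EE[e^{\ii\xi_jW}]\,H(\ii\xi_j)\big|\le\eta ,
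\end{equation}
where $H$ is built from $\pi_t$ and $\pi'$. We work on $\Omega$ from now on.

\emph{Step 2 (validity).} If $\pi'=\pi_t$, then $H\equiv0$ by symmetry. By
\eqref{eq:D}, $\pi_t$ is accepted at $t$, so $U(t)\ge P_e(t)$ for all $t$. In
particular $\tausw>-\infty$. If $\tausw$ is finite, then
$P_e(\tausw)\le U(\tausw)\le\alpha$ because $U$ is a right-continuous step
function. If $\tausw=+\infty$, then $P_e(\tausw)=0$. This proves (i).

\emph{Step 3 (extrapolation).} Now let $\Var W\le r^2$. Then
\[
|\EE e^{\ii\xi_jW}|\ge\EE\cos\big(\xi_j(W-\EE W)\big)\ge1-\xi_j^2r^2/2\ge1/2 .
\]
By \eqref{eq:D}, every $\pi'$ accepted at $t$ satisfies
\begin{equation}\label{eq:small}
|H(z_j)|\le4\eta,\qquad z_j:=\ii\xi_j,\quad j=0,\dots,k-1 .
\end{equation}
Let $\ell_j$ be the Lagrange basis polynomials for these nodes. Then
\[
H(1)=\sum_{j<k}\ell_j(1)H(z_j)+H[z_0,\dots,z_{k-1},1]\prod_{j<k}(1-z_j).
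\]
Since $|1-z_j|\le\sqrt2$, \eqref{eq:moment} bounds the last term by
$4e^{4b^2}(4b)^k/\sqrt{k!}$. The nodes have spacing $1/(kr)$, and
$k^{k-1}/(k-1)!\le e^{k-1}$, so
\[
\sum_{j<k}|\ell_j(1)|\le\sum_{j<k}\frac{(\sqrt2\,kr)^{k-1}}{j!\,(k-1-j)!}
=\frac{(2\sqrt2\,kr)^{k-1}}{(k-1)!}\le(8r)^{k-1}.
\]
Thus $|H(1)|\le\gamma_{m,k}$, and \eqref{eq:errH} gives
$U(t)\le P_e(t)+\gamma_{m,k}$ for all $t$. For $t<\tausw$ we have $U(t)>\alpha$,
hence $P_e(t)>\alpha-\gamma_{m,k}$. Letting $t\uparrow\tausw$ proves (ii). \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{lemma}\label{lem:twopoint}
There is a universal constant $C_0$, and for all $b,p>0$ there is $c_1(b,p)>0$,
such that the following holds. Let $r\ge2\max(1,b)$, and let $\pi\sim_k\pi'$
satisfy
\[
\err(\pi)<\alpha<\err(\pi'),\qquad p\le\PP(I=1)\le1-p,\qquad
\big|\EE[I\mid A]-\EE[I'\mid A']\big|\le\theta\ \text{ a.s.}
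\]
If $m\theta^2(C_0b/r)^{2k}/k!\le c_1(b,p)$, then
$\gamma^\star(m,r)\ge\alpha-\err(\pi)$.
\end{lemma}

\begin{proof}
\emph{Step 1 (a smooth noise).} Let $w(x):=(1+|x|)^{-4}$, so that
\begin{equation}\label{eq:peetre}
(1+|u|)^{-4}\le w(x-u)/w(x)\le(1+|u|)^4 .
\end{equation}
Consider the entire function
\[
f_0(z):=\Big(\frac{\sin z}{z}\Big)^4+\Big(\frac{\cos z}{z-\pi/2}\Big)^4 .
\]
On $\R$ it is at least a constant times $w$, since $\sin^4+\cos^4\ge1/2$. On
$\mathbb C$ its modulus is at most a constant times
$e^{4|\mathrm{Im}\,z|}(1+|z|)^{-4}$. For $j\ge1$, Cauchy's estimate on a circle of
radius $j$ bounds $|f_0^{(j)}(x)|$ by a constant times $e^{4j}(1+j)^4w(x)$.
Normalizing and rescaling $f_0$ gives a probability density $f$ of variance one and
a universal constant $C$ with
\[
f\ge w/C,\qquad |f^{(j)}|\le C^{j+1}w\quad\text{for all }j\ge0 .
\]
Put $s:=r/2\ge1$, $f_s(x):=f(x/s)/s$ and $w_s(x):=w(x/s)/s$.

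\emph{Step 2 (the two models).} Take independent $(A,I)\sim\pi$, $(A',I')\sim\pi'$,
$W_0\sim f_s$ and $V\sim\mathrm{Unif}(0,1)$. Put $T:=A+A'$ and $L:=T+W_0$. In the
first model the relevant part is $A$, the nuisance is $A'+W_0$ and the score is
$I+V$. In the second they are $A'$, $A+W_0$ and $I'+V$. By \eqref{eq:light} and
Jensen's inequality, $A$ and $A'$ have variance at most $4b^2\log2\le3b^2$. So both
nuisances have variance at most $3b^2+r^2/4\le r^2$.

The miscoverage of the threshold $1$ is $\err(\pi)$ in the first model and
$\err(\pi')$ in the second. Let $\gamma<\alpha-\err(\pi)$. The event
$\alpha-\gamma\le P_e(\tau)\le\alpha$ forces $\tau<1$ in the first model and
$\tau>1$ in the second. It can have probability at least $3/4$ in both only if the
two sample laws are at total variation distance at least $1/2$.

\emph{Step 3 (indistinguishability).} The density of $(L,I)$ at $(x,z)$ is
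$\EE[\ind{I=z}f_s(x-T)]$. By \eqref{eq:peetre}, Jensen's inequality and
$\EE|T|\le\sqrt6\,b$, it is at least
\[
C^{-1}w_s(x)\,\EE\big[\ind{I=z}(1+|T|)^{-4}\big]
\ge C^{-1}p\,\big(1+\sqrt6\,b/p\big)^{-4}w_s(x).
\]
The density of $(L,I')$ differs from it by $\pm g(x)$, where
\[
g(x):=\EE\big[\big(\EE[I\mid A]-\EE[I'\mid A']\big)f_s(x-T)\big].
\]
Expand $f_s(x-T)$ in $T$ by Taylor's formula. The terms of degree below $k$
contribute nothing, because $\pi\sim_k\pi'$. By \eqref{eq:peetre},
\eqref{eq:moment} and $(1+|T|)^4\le24e^{1+|T|}$,
\[
|g(x)|\le\theta\,C^{k+1}s^{-k}\,w_s(x)\,\frac{\EE[|T|^k(1+|T|)^4]}{k!}
\le96\,Ce^{1+4b^2}\,\theta\,\frac{(C_0b/r)^k}{\sqrt{k!}}\,w_s(x),
\]
with $C_0:=2\sqrt8\,C$. Since $\int w_s=2/3$, the $\chi^2$-divergence of the law of
$(L,I')$ from that of $(L,I)$ is at most $C'(b,p)\,\theta^2(C_0b/r)^{2k}/k!$. Take
$c_1:=1/(8C')$. By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, the two laws of
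$(L_i,S_i)_{i\le m}$ are within $1/4$ in total variation.

\emph{Step 4 (realization as a covariate shift).} Clip $W_0$ to $[-R,R]$ and add a
constant to it so that $\EE e^L=1$. This does not increase its variance or change
either function $P_e$. For large $R$ the distance in Step~3 stays below $1/3$.

Let $X=(L,N,O)$ have independent components, with $N$ uniform on $\{1,\dots,n\}$ and
$O$ uniform on $[0,1)$, and let $v(X)=e^L$. The pair $(P_X,Q_X)$ is the same in both
models. In either model, let $G(\ell,\cdot)$ be the conditional quantile function of
its relevant part given $L=\ell$. For $\zeta\in[0,1)^n$, define the relevant part as
$G(L,(O+\zeta_N)\bmod1)$ and the nuisance as $L$ minus this. Draw the score from its
conditional law given the relevant part. For every $\zeta$, the relevant part and the
nuisance are functions of $X$, and their joint law with the score is unchanged. So the
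triple lies in $\cM(b,r)$, and $P_e$ does not depend on $\zeta$.

Now draw $\zeta$ uniformly. When $N_1,\dots,N_m$ are distinct, the variables
$(O_i+\zeta_{N_i})\bmod1$ are i.i.d.\ uniform given $X_1,\dots,X_m$. Up to a total
variation error $m^2/n$, the sample therefore consists of $(L_i,S_i)_{i\le m}$ and of
independent variables $(N_i,O_i)_{i\le m}$ whose law is the same in both models. For
large $n$ the two averaged sample laws are at distance less than $1/2$. By Step~2, no
rule achieves over-coverage $\gamma$ in both models for all $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathrm{He}_k$ be the monic Hermite polynomial for the standard normal law. The
Cram\'er--Indritz inequality \cite{indritz} states that
$|\mathrm{He}_k(y)|\le\sqrt{k!}\,e^{y^2/4}$ for all real $y$. Hence
\[
h(x):=\mathrm{He}_k(\sqrt2\,x)\,e^{-x^2/2}/\sqrt{k!}
\]
satisfies $|h|\le1$. For $Z\sim N(0,1)$, a change of variables and
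$\EE[\mathrm{He}_k(Z)e^{uZ}]=u^ke^{u^2/2}$ give
\[
\EE\big[h(Z)e^{\lambda Z}\big]=\frac{(\lambda/\sqrt2)^k\,e^{\lambda^2/4}}{\sqrt{2\,k!}} .
\]
So $h(Z)$ is orthogonal to all polynomials of degree below $k$, and
\[
g_k:=\frac{\EE[h(Z)e^{bZ}]}{\EE e^{bZ}}
=\frac{e^{-b^2/4}(b/\sqrt2)^k}{\sqrt{2\,k!}}\in(0,1].
\]
For $0<\theta\le\alpha/2$, let $A,A'\sim N(0,b^2)$ and
\begin{equation}\label{eq:pair}
\PP(I=1\mid A)=\alpha-\tfrac12\theta g_k,\qquad
\PP(I'=1\mid A')=\alpha-\tfrac12\theta g_k+\theta\,h(A'/b).
\end{equation}
Both probabilities lie in $[\alpha/4,3\alpha/2]$. The two laws satisfy
$\pi\sim_k\pi'$, $\err(\pi)=\alpha-\theta g_k/2$ and
$\err(\pi')=\alpha+\theta g_k/2$. Apply Lemma~\ref{lem:twopoint} with $p=3\alpha/4$
and
\[
\theta=\min\Big\{\frac\alpha2,\ \sqrt{\frac{c_1\,k!}{m}}\Big(\frac{r}{C_0b}\Big)^k\Big\}.
\]
It gives $\gamma^\star\ge\theta g_k/2$, which is the claim with
$c_0=1/(\sqrt2\,C_0)$.
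\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stair}]
\emph{Step 1 (the bounds on $\omega_k$).} The pair \eqref{eq:pair} with
$\theta=\alpha/2$ gives $\omega_k\ge\alpha g_k/4$, the left side of \eqref{eq:omega}.
If $\pi\sim_k\pi'$, then $H^{(j)}(0)=0$ for $j<k$. Taylor's formula, \eqref{eq:errH}
and \eqref{eq:moment} give the right side.

\emph{Step 2 (no rule does better).} Let $\pi\sim_k\pi'$ with
$\err(\pi)<\alpha\le\err(\pi')$. Replace each of $I$ and $I'$ by $1$ with a small
probability $\epsilon$, independently of everything else. This multiplies $H$ by
$1-\epsilon$, so it preserves $\sim_k$. It maps each error $x$ to $x+\epsilon(1-x)$,
so the two new errors lie strictly on opposite sides of $\alpha$. For the new pair,
the common value $\PP(I=1)=\PP(I'=1)$ lies in $(0,1)$, because one error is below one
and the other is positive. Since $m/r^{2k}\to0$, Lemma~\ref{lem:twopoint} with
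$\theta=1$ applies for large $r$. Thus
$\liminf\gamma^\star\ge\alpha-\err(\pi)-\epsilon$. Let $\epsilon\to0$ and take the
supremum over pairs to get $\liminf\gamma^\star\ge\omega_k$.

\emph{Step 3 (Procedure~1 attains the limit).} Define $\omega_k(\epsilon)$ like
$\omega_k$, with $\pi\sim_k\pi'$ relaxed to $\max_{j<k}|H^{(j)}(0)|\le\epsilon$. By
the compactness of $\cC_b$ and the continuity of $\err$ and of the moments,
$\omega_k(\epsilon)\downarrow\omega_k$ as $\epsilon\downarrow0$.

Work on the event $\Omega$ of Appendix~\ref{app:upper}, and let $t<\tausw$. The set of
accepted candidates contains $\pi_t$, and $U(t)>\alpha$. So some accepted $\pi'$ has
$\err(\pi')>\alpha$. By \eqref{eq:small} and the equal spacing of the nodes,
$j!\,|H[z_0,\dots,z_j]|\le4\eta(2kr)^j$ for $j<k$. The quantity
$j!\,H[z_0,\dots,z_j]$ is an average of $H^{(j)}$ over the segment $\ii[0,1/r]$, on
which $|H^{(j+1)}|\le\EE|T|^{j+1}$. Hence
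\[
|H^{(j)}(0)|\le4\eta(2kr)^j+\EE|T|^{j+1}/r\qquad(j<k).
\]
Since $\eta r^{k-1}\to0$, \eqref{eq:moment} shows that the right side is at most some
$\epsilon_{m,r}\to0$ that does not depend on the model, on $t$ or on $\pi'$. Therefore
$P_e(t)=\err(\pi_t)\ge\alpha-\omega_k(\epsilon_{m,r})$. Let $t\uparrow\tausw$ and use
Step~2 of Appendix~\ref{app:upper}. On $\Omega$ this gives
$\alpha-\omega_k(\epsilon_{m,r})\le P_e(\tausw)\le\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
For any constants $C_1,C_2>0$, $\log(C_1C_2^k/\sqrt{k!})=-(\frac12+o(1))k\log k$. The
last index at which this sequence exceeds $\gamma$ is therefore
\begin{equation}\label{eq:k}
k=(2+o(1))\,\frac{\log(1/\gamma)}{\log\log(1/\gamma)}\qquad(\gamma\to0).
\end{equation}

(i) Choose $k$ of the form \eqref{eq:k} so that the first term of \eqref{eq:gamma} is at
most $\gamma/2$. The second term is at most $\gamma/2$ once
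\[
m\gamma^2\ge64\,(8r)^{2k-2}\big(4+\sqrt{2\log(k/\delta)}\big)^2 .
\]
Conversely, choose $k$ of the form \eqref{eq:k} with
$c(b/\sqrt2)^k/\sqrt{k!}>\gamma$. By Theorem~\ref{thm:lower},
$\gamma^\star\le\gamma$ forces $m\gamma^2\ge c^2(c_0r)^{2k}$. Both thresholds for
$m\gamma^2$ are $r^{(2+o(1))k}$.

(ii) Choose $k=O(\log m/\log\log m)$ so that the first term of \eqref{eq:gamma} is at
most $m^{-1/2}$. The second term is then $m^{-1/2+O(1/\log\log m)}$. For the lower bound
let $r\ge2\max(1,b)$ and $c_0r>1$, and take
$k=\lfloor\frac12\log m/\log\log m\rfloor$ in Theorem~\ref{thm:lower}. The first term of
the minimum is $m^{-1/4+o(1)}$, and the second is $m^{-1/2+\Theta(1/\log\log m)}$.
\end{proof}

\end{document}
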